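# TWO THEOREMS OF SPONTANEOUS INVARIANCE IN THE PERCEPTRON

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Rosenblatt asked whether a perceptron that reinforces its own responses will come to classify its stimuli in a meaningful way. We study one precise sense of "meaningful": the response should be unaffected by gradual transformations, such as translations or rotations, that preserve the statistics of the environment and of the wiring.

The first theorem concerns a binary perceptron with slowly decaying values, independent stimuli, and similarity at least $\gamma>0$ between every two stimuli. From any initial values in the unit ball, and at any threshold, its response becomes nearly invariant, on average over time, under all such transformations at once. The machine is never told what they are. The number of stimuli required is polynomial in $1/\gamma$, the extent of the transformations, and the inverse accuracy. It has no other dependence on dimension.

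An invariant response may be constant. The second theorem gives conditions under which Rosenblatt's gamma system, started from zero with slow decay, acquires exactly the class of its first stimulus. The class must be an orbit of exact, gradual symmetries. The inhibition constant must exceed every similarity across the class boundary, and be less than half the mean similarity within the class.

---

## 1. SPONTANEOUS VS. BUILT-IN INVARIANCE

A randomly wired perceptron does not know that a figure remains the same figure when it is moved. Rosenblatt *(ref. 11)* hoped that such a machine, left to reinforce whatever responses it happened to make, would nevertheless find the natural classes of its world. He gave arguments that one kind of perceptron ends by responding alike to everything, while another ends with a useful dichotomy. In the discussion of his paper he acknowledged that these arguments fail if read rigorously.

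The same discussion raised a more basic objection. The one successful experiment had separated squares on the left of the retina from squares on the right, and Spetner suspected that the machine would do badly on anything other than position. An appendix, added later, reports a simulation pointing the other way. On a toroidal retina, a modified perceptron separated horizontal from vertical bars and disregarded their positions. No proof was given that it should do so.

We shall show that disregard of position follows from a general law. When generalization between stimuli is always positive, self-reinforcement with slow decay cannot sustain a classification that cuts across a continuous symmetry. A related argument accounts for a continuous version of the experiment with bars.

## 2. THE IMPORTANCE OF SYMMETRY FOR SELF-TAUGHT MACHINES

Rosenblatt's procedure is now called self-training. Chen, Wei, Kumar and Ma *(ref. 2)* proved that it removes Gaussian spurious features, and Frei, Zou, Chen and Gu *(ref. 4)* that it improves a weak classifier. Both treat classifiers linear in the input, in mixture models, starting from a classifier that is already fairly accurate. Wei, Shen, Chen and Ma *(ref. 14)* treat deep networks, but analyze global minimizers of an objective in which the transformations to be ignored have been supplied.

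Invariance can be learned from stimuli that arrive in smoothly transforming sequences *(ref. 3)*. An unknown subgroup of a known finite group can be identified from labeled examples *(ref. 12)*. For ordinary supervised networks in the kernel limit, however, Perin and Deny *(ref. 9)* find no mechanism for acquiring a symmetry that has not been built in. Theorem 1 exhibits such a mechanism when unlabeled stimuli from the symmetric environment are available.

The closest mathematical precedents concern order-preserving dynamical systems. Mierczyński and Poláčik *(ref. 7)*, and later Ogiwara and Matano *(ref. 8)*, showed that stable equilibria inherit connected symmetry groups. Jiang, Sheng and Wang *(ref. 5)* showed that the zero-noise limits of irreducible cooperative differential equations are carried by stable equilibria. These results are qualitative. They give no waiting time, and do not cover a discontinuous rule driven by single stimuli through imperfectly symmetric wiring. To my knowledge, Theorem 1 is the first guarantee that self-training acquires unknown symmetries from an arbitrary start.

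The proofs adapt the sliding method for differential equations *(ref. 1)*, the sprinkling device of percolation theory, and the comparison of two nearby trajectories used in studying escape from saddle points *(ref. 6)*.

## 3. ORGANIZATION OF A SELF-REINFORCING PERCEPTRON

The stimuli $X_0,X_1,\dots$ are independent, with law $\mu$ on a standard Borel space. All sets and maps are assumed measurable. A stimulus $x$ produces a pattern of activity $\alpha(x)$ in the association units, or A-units. This pattern is a vector of norm at most 1 in a separable real Hilbert space. The *similarity* of two stimuli is

$$K(x,y)=\langle\alpha(x),\alpha(y)\rangle .$$

We write $Kf(x)=\int K(x,y)f(y)\,d\mu(y)$, and $K\nu(x)=\int K(x,y)\,d\nu(y)$ for a signed measure $\nu$.

The values of the A-units form a vector $v_t$, with $\|v_0\|\le1$. The signal and the response are

$$h_t(x)=\langle v_t,\alpha(x)\rangle,\qquad R_t(x)=\mathbf 1\{h_t(x)\ge\theta(x)\}.$$

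The threshold $\theta$ is usually a constant. Let $A_t=\{x:R_t(x)=1\}$. The machine learns by the rule

$$v_{t+1}=(1-\delta)v_t+\delta\,\big(R_t(X_t)-b\big)\,\alpha(X_t), \tag{1}$$

where $0<\delta\le\frac12$ is the decay rate and $0\le b\le1$. The values remain in the unit ball.

The choice $b=\frac12$, $\theta=0$ describes the difference of Rosenblatt's two source-sets, both decaying at every step. The choice $b=0$ reinforces only the response 1. In modern terms, (1) is stochastic gradient descent with weight decay on a linear loss, using the machine's own hard labels.

We call the perceptron *excitatory* if $K\ge\gamma$ everywhere for some $\gamma>0$. If activities are nonnegative, one unit with constant activity $\sqrt\gamma$ ensures this.

## 4. SOME IMPORTANT QUANTITIES

A finite random network has no exact symmetries. We therefore define symmetry through an *ideal similarity* $K^\circ$ close to $K$, usually its expectation over the wiring. One may always take $K^\circ=K$.

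A *symmetry* is an invertible transformation $g$ of the stimuli that preserves $\mu$ and $\theta$ and satisfies $K^\circ(gx,gy)=K^\circ(x,y)$. Its *displacement* is

$$\sup_{x,y}|K^\circ(gx,y)-K^\circ(x,y)| .$$

A *chain* is a finite product, possibly empty, of symmetries each having displacement at most $\delta$. Its *length* is the sum of these displacements. For example, if a one-parameter group of symmetries $g_s$ has displacements at most $|s|$, then $g_L$ is a chain of length at most $L$, whatever $\delta$ may be.

If $g$ is a chain of length $L$ and $\nu$ has total variation at most 1, then

$$|K^\circ\nu(gx)-K^\circ\nu(x)|\le L,\qquad (K^\circ f)(gx)=K^\circ(f\circ g)(x). \tag{2}$$

The *asymmetry* of the response at range $\ell$ is

$$S_t=\sup_g\ \mu\{x:R_t(gx)\ne R_t(x)\},$$

where the supremum is over all chains of length at most $\ell$. It is a Lipschitz function of $R_t\in L^1(\mu)$, and hence measurable.

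Next, write (1) as $v_{t+1}-v_t=\delta(F_t+\xi_t)$, where

$$F_t=\int(R_t-b)\alpha\,d\mu-v_t$$

is the *drift*. The remainders $\xi_t$ are martingale differences, with $\|\xi_t\|\le2$ and conditional second moment at most 1. For every $x$,

$$|h_t(x)-K(R_t-b)(x)|\le\|F_t\|. \tag{3}$$

**LEMMA 1:** *There is a function $\mathcal E$, varying by at most 2 on the unit ball, such that*

$$E[\mathcal E(v_{t+1})\mid v_t]\ge\mathcal E(v_t)+\delta\|F_t\|^2-2\delta^2 .$$

*Consequently $N^{-1}\sum_{t<N}E\|F_t\|^2\le4\delta$ whenever $N\ge\delta^{-2}$.*

*Proof.* With $h=\langle v,\alpha\rangle$, put

$$\mathcal E(v)=\int\big[(h-\theta)_+-(-\theta)_+-bh\big]\,d\mu-\tfrac12\|v\|^2 .$$

The integral is convex in $v$, has absolute value at most $\|v\|$, and has $\int(R-b)\alpha\,d\mu$ as a subgradient. Thus $-\frac32\le\mathcal E\le\frac12$ on the unit ball, and

$$\mathcal E(v_t+z)\ge\mathcal E(v_t)+\langle F_t,z\rangle-\tfrac12\|z\|^2 .$$

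Take $z=v_{t+1}-v_t$, which has conditional mean $\delta F_t$ and norm at most $2\delta$. Summing over $t$ gives the last assertion. ∎

Put $w_{ts}=\delta(1-\delta)^{t-1-s}$ for $0\le s<t$. Iterating (1) gives

$$h_t=(1-\delta)^th_0+\sum_{s<t}w_{ts}K(R_s-b)+\langle M_t,\alpha\rangle,\qquad M_t=\sum_{s<t}w_{ts}\xi_s . \tag{4}$$

Pinelis *(ref. 10, Theorem 3.5)* proved that a Hilbert-space martingale starting at zero, with increments bounded by constants $a_s$, reaches norm $\sigma$ with probability at most $2\exp(-\sigma^2/(2\sum a_s^2))$. Since $\sum_sw_{ts}^2\le\delta$,

$$P(\|M_t\|\ge\sigma)\le2e^{-\sigma^2/(8\delta)}. \tag{5}$$

**LEMMA 2:** *Let $K\ge0$, $U\subseteq V$ and $\sigma>0$. Suppose that $h_0$ and $K(1_U-b)$ are both at least $\theta+\sigma$ on $U$, and that $h_0$ and $K(1_V-b)$ are both at most $\theta-\sigma$ outside $V$. Then $U\subseteq A_t\subseteq V$ for all $t\le N$, with probability at least $1-2Ne^{-\sigma^2/(8\delta)}$.*

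*Proof.* If $\|M_t\|<\sigma$ for all $t\le N$, the inclusions follow from (4) by induction. Apply (5). ∎

## 5. THE THEORY OF EXCITATORY PERCEPTRONS

Throughout, $C$ denotes an absolute constant, not always the same one.

**THEOREM 1:** *Suppose that $K\ge\gamma>0$, $K^\circ\ge\gamma$ and $|K-K^\circ|\le\delta$ everywhere. For every environment $\mu$, threshold $\theta$, constant $b\in[0,1]$ and initial vector $\|v_0\|\le1$, and for every $\ell\ge1$ and $N\ge\delta^{-2}$, the perceptron (1) satisfies*

$$\frac1N\sum_{t<N}E\,S_t\ \le\ \Delta:=C\,\frac{\ell}{\gamma}\,\delta^{1/20}\log\frac1\delta .$$

No separation between classes is assumed, and the symmetries may have a continuum of orbits. Since the bound is uniform in $v_0$, it also holds for every stationary distribution of the values.

The first corollary applies the theorem to a finite, randomly wired machine.

**COROLLARY 1:** *Let the stimuli be unit vectors in $\mathbb R^{N_S}$, let $\theta$ be constant, and let $0<\gamma<1$. Take one unit with constant activity $\sqrt\gamma$, and $N_A\ge CN_S\delta^{-2}$ units with activities*

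$$\sqrt{(1-\gamma)/N_A}\;\mathbf 1\{\langle z_i,x\rangle\ge\vartheta\},$$

*where the $z_i$ are independent standard Gaussian vectors and $\vartheta$ is fixed. With probability at least $1-e^{-N_S}$ over the wiring, Theorem 1 applies in every environment. The supremum defining $S_t$ then includes every rotation $e^{\Omega}$ such that $\Omega$ is skew-symmetric, $\|\Omega\|_{\rm op}\le\pi\ell$, and all the rotations $e^{s\Omega}$ preserve $\mu$.*

For the next two corollaries, keep the hypotheses of Theorem 1. Let $G$ be a compact group acting measurably by symmetries, each of which is a chain of length at most $\ell$. If ties are excluded, invariance becomes exact.

**COROLLARY 2:** *Let $K^\circ=K$. Suppose that $|K(1_V-b)-\theta|\ge\sigma>0$ everywhere, for every $G$-invariant set $V$, and that $\Delta+2\sqrt\delta\le\sigma/4$. From any initial values in the unit ball, the machine reaches an exactly $G$-invariant response in expected time at most $2\lceil\delta^{-2}\rceil$. It then keeps that response for $N$ further steps with probability at least $1-2Ne^{-\sigma^2/(32\delta)}$.*

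If there are finitely many orbits, such a $\sigma$ exists for all but finitely many constant thresholds.

The last corollary shows that invariance need not come about through a constant response. A class taught in some of its positions can be learned in the rest.

**COROLLARY 3:** *Let $U\subseteq V$ and $v_0$ satisfy the hypotheses of Lemma 2. Suppose that each $x\in V$ is carried into $U$ by at least a fraction $a>0$ of $G$, in Haar measure. Then, for $N\ge\delta^{-2}$,*

$$\frac1N\sum_{t<N}E\,\mu(A_t\,\triangle\,V)\le\frac\Delta a+2Ne^{-\sigma^2/(8\delta)} .$$

The plan of the proof of Theorem 1 is as follows. Beside the machine we run a twin, whose stimuli are biased very slightly toward those it already accepts. The bias is within ordinary sampling fluctuation, so Lemma 1 shows that both machines usually move very little.

The bias nevertheless makes the twin accept all small displacements of $A_t$. If $A_t$ is not invariant, the twin therefore accepts additional stimuli. Each of these raises its signal everywhere, which permits larger displacements. Its lead grows exponentially, at a rate proportional to $S_t$, and this is compatible with little motion only if $S_t$ is usually small.

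**Step 1. Windows.** Put $\epsilon=\delta^{1/20}$. Since $S_t\le1$, we may assume that $\gamma\ge1000\epsilon$. In particular, $\epsilon\le10^{-3}$. Set

$$n=\lfloor\epsilon^{-21}\rfloor,\quad \tau=n\delta,\quad \beta=\epsilon^{21/2},\quad \zeta=\epsilon^{8},\quad \eta=\epsilon^{25/2}.$$

Then $1/(2\epsilon)\le\tau\le1/\epsilon$ and $n\beta^2\le1$.

Divide time into windows of $n$ steps. In Steps 1–6 we fix a window other than the first, condition on everything before it, and reset the clock to zero. By (1), the starting vector has the form

$$v_0=\int\alpha\,d\nu+e,$$

where $\nu$ has total variation at most 1 and $\|e\|\le(1-\delta)^n\le\exp(-1/(2\epsilon))\le\delta$.

For a sequence of vectors or numbers $y_s$, write

$$\|y\|_*=\max_{t\le n}\Big\|\delta\sum_{s<t}y_s\Big\| .$$

The weights $w_{ts}$ increase with $s$ to the value $\delta$, so summation by parts gives

$$\Big\|\sum_{s<t}w_{ts}y_s\Big\|\le2\|y\|_* . \tag{6}$$

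For martingale differences, Doob's inequalities give

$$P(\|y\|_*>a)\le\frac{\delta^2}{a^2}\sum_{s<n}E\|y_s\|^2,\qquad E\|y\|_*^2\le4\delta^2\sum_{s<n}E\|y_s\|^2. \tag{7}$$

Define the *travel* of the machine in the window by

$$W=\delta\sum_{s<n}\|F_s\|+\|\xi\|_* .$$

It is a function of $X_0,\dots,X_{n-1}$, and $\|v_t-v_0\|\le W$ for all $t\le n$.

**Step 2. The twin.** Primed quantities belong to a second machine, which starts at $v_0$ and obeys (1) with stimuli $X'_s$. At time $s$, draw an independent spare stimulus $X_s^*$ from $\mu$, and toss an independent coin with probability $\beta$ of heads.

Set $Z_s=1$ if the coin shows heads, $R'_s(X_s)=0$ and $R'_s(X_s^*)=1$. Otherwise set $Z_s=0$. The twin receives $X'_s=X_s^*$ if $Z_s=1$, and $X'_s=X_s$ if $Z_s=0$.

Write $D_s=R'_s-R_s$ and $J_s=(1-b)\alpha(X_s^*)+b\alpha(X_s)$. In both cases,

$$(R'_s(X'_s)-b)\alpha(X'_s)=(R_s(X_s)-b)\alpha(X_s)+D_s(X_s)\alpha(X_s)+Z_sJ_s . \tag{8}$$

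We have $\langle J_s,\alpha(x)\rangle\ge\gamma$ for every $x$. By induction, $h'_s\ge h_s$ and $D_s\ge0$ at all times. Put

$$p_s=\mu(A_s),\qquad p'_s=\mu(A'_s),\qquad d_s=p'_s-p_s .$$

Given the past, $X'_s$ has density $1+\beta(R'_s-p'_s)$ with respect to $\mu$. This density depends only on the twin's earlier stimuli, and its square has integral $1+\beta^2p'_s(1-p'_s)$. The density of the whole sequence $X'_0,\dots,X'_{n-1}$ with respect to $\mu^n$ therefore has second moment at most $(1+\beta^2/4)^n\le e^{1/4}$.

Let $W'$ be the function $W$ evaluated on the twin's stimuli, with drifts still computed using $\mu$. Then $\|v'_t-v_0\|\le W'$. The Cauchy–Schwarz and Markov inequalities give

$$P(W>\zeta)+P(W'>\zeta)\le3\zeta^{-1}(EW^2)^{1/2}. \tag{9}$$

**Step 3. The good event.** Fix any stimulus $x_*$. We have

$$F'_s-F_s=\int D_s\alpha\,d\mu-(v'_s-v_s).$$

If $W,W'\le\zeta$, taking the inner product with $\alpha(x_*)$ gives $\gamma d_s\le\|F_s\|+\|F'_s\|+2\zeta$. Hence

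$$\gamma\delta\sum_{s<n}d_s\le2\zeta+2\zeta\tau\le4\epsilon^7. \tag{10}$$

Introduce the martingale differences

$$\xi^D_s=D_s(X_s)\alpha(X_s)-\int D_s\alpha\,d\mu,\qquad \xi_s^Z=Z_s-\beta p'_s(1-p'_s).$$

Their conditional second moments are at most $d_s$ and $\beta$, respectively. Call the window *good* if

$$W,W'\le\zeta,\qquad \|\xi\|_*\le\epsilon^9,\qquad \|\xi^D\|_*\le\eta,\qquad \|\xi^Z\|_*\le\eta .$$

By (7), the condition on $\xi$ fails with probability at most $n\delta^2\epsilon^{-18}\le\epsilon$. The condition on $\xi^Z$ fails with probability at most $n\delta^2\beta\eta^{-2}\le\epsilon$.

To treat $\xi^D$, multiply $\xi_s^D$ by the indicator that $\gamma\delta\sum_{j\le s}d_j\le4\epsilon^7$, which is known before $X_s$ is drawn. By (10), this changes nothing when $W,W'\le\zeta$. By (7), the modified sequence violates its condition with probability at most

$$\frac{4\delta\epsilon^7}{\gamma\eta^2}=\frac{4\epsilon^2}{\gamma}\le\epsilon .$$

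Together with (9), these estimates give

$$P(\text{the window is not good})\le3\epsilon+3\zeta^{-1}(EW^2)^{1/2}. \tag{11}$$

Steps 4–6 prove that, in every good window,

$$\frac1n\sum_{t<n}S_t\le C\,\frac\ell\gamma\,\epsilon\log\frac1\epsilon . \tag{12}$$

**Step 4. The twin keeps a small lead.** Replacements occur only when both responses are present, so we first dispose of nearly constant responses. Put $q_s=\min(p_s,1-p_s)$ and

$$\kappa_s=\min\{h_s(x_*)+bK1(x_*),\ (1-b)K1(x_*)-h_s(x_*)\}.$$

By (3), the two entries are within $\|F_s\|$ of $KR_s(x_*)$ and $K(1-R_s)(x_*)$. Since $\gamma\le K\le1$,

$$\gamma q_s-\|F_s\|\le\kappa_s\le q_s+\|F_s\| .$$

The same holds for the twin. Both $\kappa_s$ and $\kappa'_s$ are within $\zeta$ of $\kappa_0$.

If $\kappa_0\le\epsilon$, then $S_s\le2q_s\le2(\epsilon+\zeta+\|F_s\|)/\gamma$. The average over the window is at most $6\epsilon/\gamma$, and (12) holds.

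Assume henceforth that $\kappa_0>\epsilon$. Then $q'_s\ge\epsilon-\zeta-\|F'_s\|$. For $t\ge t_1:=\lceil1/\delta\rceil$, the weights $w_{ts}$ have sum at least $\frac12$, so

$$\sum_{s<t}w_{ts}q'_s\ge\tfrac12(\epsilon-\zeta)-\zeta\ge\epsilon/4 .$$

Using $p'_s(1-p'_s)\ge q'_s/2$, then (6), and then $\gamma\beta\epsilon\ge1000\eta$, we obtain

$$\gamma\sum_{s<t}w_{ts}Z_s\ge\gamma(\beta\epsilon/8-2\eta)\ge123\,\eta . \tag{13}$$

Define the idealized signal

$$u_t=(1-\delta)^tK^\circ\nu+\sum_{s<t}w_{ts}K^\circ(R_s-b),$$

and define $u'_t$ in the same way with $R'_s$. By (4), $h_t$ is within $2\delta$ of $u_t+\langle M_t,\alpha\rangle$. By (8), $h'_t$ is within $2\delta$ of

$$u'_t+\Big\langle M_t+\sum_{s<t}w_{ts}\xi^D_s+\sum_{s<t}w_{ts}Z_sJ_s,\ \alpha\Big\rangle .$$

The noise $M_t$ may be much larger than $\eta$. But it is the *same* for the two machines, and it nearly cancels between neighboring stimuli. Indeed, if $g$ is a chain of length $L\le5\epsilon^7$, then

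$$\|\alpha(gx)-\alpha(x)\|^2=[K(gx,gx)-K(x,gx)]+[K(x,x)-K(gx,x)]\le2L+4\delta\le16\epsilon^7 .$$

Since $\|M_t\|\le2\epsilon^9$ by (6), we have $|\langle M_t,\alpha(gx)-\alpha(x)\rangle|\le8\eta$. The term containing $\xi^D$ contributes at most $2\eta$, and $4\delta\le\eta$. By (13), for every such chain, every $x$, and $t_1\le t<n$,

$$h'_t(x)-h_t(gx)\ge u'_t(x)-u_t(gx)+\eta . \tag{14}$$

**Step 5. Sliding.** Put

$$r_t=\gamma\delta\sum_{t_1\le s<t}d_s .$$

By (10), $r_t+\eta\le5\epsilon^7$. We prove by induction on $t\ge t_1$ that, for every $x$ and every chain $g$ of any length $L$,

$$u'_t(x)-u_t(gx)\ge-(L-r_t)_+ . \tag{15}$$

At $t=t_1$ this follows from $u'_t\ge u_t$ and (2).

Suppose that (15) holds at a time $t<n$. By (14), and because symmetries preserve $\theta$,

$$R'_t\ge R_t\circ g\quad\text{for every chain of length at most }r_t+\eta . \tag{16}$$

For these chains, (2) and the bound $K^\circ\ge\gamma$ give

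$$K^\circ(R'_t-b)(x)-K^\circ(R_t-b)(gx)=K^\circ(R'_t-R_t\circ g)(x)\ge\gamma d_t .$$

Since $\delta\le\eta$, a longer chain can be written $g=g_2g_1$, where $g_1$ has length between $r_t$ and $r_t+\eta$. Then $g_2$ has length at most $L-r_t$. Apply the last display to $g_1$, and (2) to $g_2$. For all chains, we obtain

$$K^\circ(R'_t-b)(x)-K^\circ(R_t-b)(gx)\ge\gamma d_t-(L-r_t)_+ .$$

Adding $\delta$ times this inequality to $1-\delta$ times (15) gives

$$u'_{t+1}(x)-u_{t+1}(gx)\ge\delta\gamma d_t-(L-r_t)_+\ge-(L-r_{t+1})_+ .$$

This closes the induction, and establishes (16) for $t_1\le t<n$.

**Step 6. Exponential growth.** Let $r=r_t+\eta$, so that $2\delta\le r\le\ell$. If $g$ has length at most $r$, then (16) gives $R'_t\ge\max(R_t,R_t\circ g)$. Since $g$ preserves $\mu$,

$$\mu\{R_t\circ g\ne R_t\}\le2d_t .$$

Any chain of length at most $\ell$ can be cut into consecutive chains of length at most $r$, all but the last having length at least $r/2$. There are at most $3\ell/r$ pieces. The triangle inequality and the invariance of $\mu$ now give $S_t\le6\ell d_t/r$. Therefore

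$$r_{t+1}+\eta\ge(r_t+\eta)\Big(1+\frac{\gamma\delta S_t}{6\ell}\Big).$$

The quantity $r_t+\eta$ starts at $\eta$ and never exceeds $5\epsilon^7$. Since $\log(1+y)\ge y/2$ on $[0,1]$,

$$\sum_{t_1\le t<n}\frac{\gamma\delta S_t}{12\ell}\le\log(5\epsilon^{-11/2}).$$

Finally, $n\delta\ge1/(2\epsilon)$ and $t_1/n\le4\epsilon$. This proves (12).

**Step 7. Averaging over windows.** Return to the original clock and remove the conditioning. The first window and any incomplete last window occupy at most a fraction $2n/N\le2\epsilon^{19}$ of the time. In each remaining window, (7) gives

$$EW^2\le2\tau^2\cdot\frac1n\sum_sE\|F_s\|^2+8\tau\delta .$$

These windows occupy at least half of the time. By Lemma 1, the average of $EW^2$ over them is at most $16\tau^2\delta+8\tau\delta\le17\epsilon^{18}$.

By (11) and Jensen's inequality, the expected fraction of them that are not good is at most $3\epsilon+3\sqrt{17}\,\epsilon$. Using (12) in good windows and $S_t\le1$ elsewhere proves Theorem 1. ∎

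*Proof of Corollary 1.* Take $K^\circ=EK$, which is at least $\gamma$ and is invariant under all rotations. For a family of sets of VC dimension $m$, frequencies in $N_A$ independent samples are uniformly within $C\sqrt{(m+u)/N_A}$ of their probabilities, except with probability $e^{-u}$ (*ref. 13*, Section 8.3, with the bounded differences inequality). Intersections of two half-spaces in $\mathbb R^{N_S}$ have VC dimension at most $CN_S$. Hence $|K-K^\circ|\le\delta$ with the stated probability.

A unit responds differently to two stimuli at angle $\varphi$ with probability at most $\varphi/\pi$. To see this, condition on the length of the projection of $z_i$ onto their plane. The two firing events are then equal arcs of directions, offset by $\varphi$.

Thus $e^{s\Omega}$ has displacement at most $|s|\,\|\Omega\|_{\rm op}/\pi$. For large $j$, the product $(e^{\Omega/j})^j$ is a chain of length at most $\ell$. ∎

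*Proof of Corollary 2.* Let $T$ be the first time at which $S_t+\|F_t\|\le\sigma/2$. Theorem 1, Lemma 1 and Markov's inequality give $P(T\ge\lceil\delta^{-2}\rceil)\le\frac12$ from every initial state. Restarting gives $ET\le2\lceil\delta^{-2}\rceil$.

Put $\bar R(x)=\int_GR_T(gx)\,dg$ and $V=\{\bar R>\frac12\}$. The set $V$ is invariant, and

$$\mu(A_T\triangle V)=\int\min(\bar R,1-\bar R)\,d\mu\le\int2\bar R(1-\bar R)\,d\mu\le S_T .$$

By (3), $|h_T-K(1_V-b)|\le\sigma/2$. It follows that $|h_T-\theta|\ge\sigma/2$ and that $A_T=\{K(1_V-b)>\theta\}$, which is invariant.

Now apply the hypothesis to $A_T$ itself. By (3), $K(1_{A_T}-b)-\theta$ has the sign of $h_T-\theta$. Lemma 2 applies from time $T$, with both sets equal to $A_T$ and margin $\sigma/2$. ∎

*Proof of Corollary 3.* Suppose that $U\subseteq A_t\subseteq V$. For each $x\in V\setminus A_t$, we have $R_t(gx)\ne R_t(x)$ for at least a fraction $a$ of $G$. Integrating gives $a\,\mu(V\setminus A_t)\le S_t$. Apply Theorem 1 and Lemma 2. ∎

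## 6. THE GAMMA SYSTEM THEOREM

Theorem 1 does not promise that any distinction will be made. If the whole environment is a single orbit, an invariant response is constant. Corollary 3 produces a proper class, but it needs a suitable start.

The gamma system of Rosenblatt's appendix *(ref. 11)* subtracts an inhibitory term from the similarity and reinforces only the response 1. For stimuli of equal area this term is a constant $c>0$, and the rule is

$$h_0=0,\qquad R_t=\mathbf 1\{h_t\ge0\},\qquad h_{t+1}=(1-\delta)h_t+\delta R_t(X_t)\,[K(\cdot,X_t)-c]. \tag{17}$$

In this section $K\ge0$ and $K^\circ=K$, as for an infinite perceptron. The machine is not excitatory, and rule (17) does not preserve order.

**THEOREM 2:** *Let $\sigma>0$. Let $V$, with $\mu(V)>0$, be an orbit of a group generated by symmetries of displacement at most $\sigma/8$. Let*

$$k=K1_V(x)/\mu(V)$$

*be the mean similarity within $V$, which is the same for all $x\in V$. Suppose that*

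$$K(x,y)<c\quad(x\in V,\ y\notin V),\qquad k\ge2c+\sigma .$$

*Put $f=\sigma k\mu(V)/16$, and let $\delta\le f^2/4$. Given that $X_0\in V$, the machine (17) has $A_T=V$ at a stopping time $T$ with*

$$ET\le1+\frac4{\delta f^2}.$$

*It keeps this response for $N$ further steps with probability at least $1-2N\exp\big(-k^2\mu(V)^2/(128\delta)\big)$.*

We shall show that the drift cannot be small until the whole class has been acquired. The following lemma is a measure version of the familiar fact that a graph of average degree $2\lambda$ contains a subgraph of minimum degree at least $\lambda$.

**LEMMA 3:** *If $\int_AK1_A\,d\mu>2\lambda\mu(A)$, then there is a nonempty set $U\subseteq A$ with $K1_U\ge\lambda$ on $U$.*

*Proof.* Maximize

$$\Big\|\int\phi\,\alpha\,d\mu\Big\|^2-2\lambda\int\phi\,d\mu$$

over $0\le\phi\le1_A$. This set is weakly compact in $L^2(\mu)$, and the map $\phi\mapsto\int\phi\,\alpha\,d\mu$ is Hilbert–Schmidt. The maximum is therefore attained. It is positive, so the maximizer $\phi$ is not zero.

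If $\{\phi>0,\ K\phi<\lambda\}$ had positive measure, scaling $\phi$ down slightly on that set would increase the objective. Thus $U=\{x\in A:\phi>0,\ K\phi\ge\lambda\}$ differs from $\{\phi>0\}$ by a null set. On $U$ we have $K1_U\ge K\phi\ge\lambda$. ∎

*Proof of Theorem 2.* The first stimulus is reinforced. By induction, for $t\ge1$ the signal $h_t$ is a nonnegative combination, of some total weight $a_t>0$, of functions $K(\cdot,y)-c$ with $y\in V$. Hence $A_t\subseteq V$.

The signal is at most $a_t$ everywhere, and its mean over $V$ is $a_t(k-c)$. Therefore

$$\mu(A_t)\ge(k-c)\mu(V)\ge k\mu(V)/2 . \tag{18}$$

Let $\bar\alpha$ be the mean of $\alpha$ over $V$. For $x\in V$ we have $\langle\alpha(x),\bar\alpha\rangle=\|\bar\alpha\|^2=k$. The vectors

$$\psi(x)=\alpha(x)-\big(1-\sqrt{1-c/k}\big)\bar\alpha\qquad(x\in V)$$

satisfy $\langle\psi(x),\psi(y)\rangle=K(x,y)-c$, and have norm at most 1. Put $\psi=0$ outside $V$.

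From time 1 onward, (17) has the same responses, and the same signals on $V$, as machine (1) with activities $\psi$, with $b=0$, and with threshold 0 on $V$ and 1 elsewhere. Let $T$ be the first time $t\ge1$ at which the drift of this machine has norm at most $f$. Until then, Lemma 1 gives an expected gain in $\mathcal E$ of at least $\delta f^2/2$ per step. Optional stopping gives the bound on $ET$.

Write $A=A_T$. By (3),

$$h_T\ge K1_A-c\mu(A)-f\quad\text{on }V. \tag{19}$$

By the Cauchy–Schwarz inequality against $\bar\alpha$,

$$\int_AK1_A\,d\mu=\Big\|\int_A\alpha\,d\mu\Big\|^2\ge k\mu(A)^2 .$$

Lemma 3 therefore supplies a nonempty $U\subseteq A$ on which $K1_U\ge(c+\sigma/4)\mu(A)$.

We now slide $U$ around the orbit. Suppose that $gU\subseteq A$ for a group element $g$. Let $g_0$ be a generator or its inverse, which has the same displacement. For $x\in U$,

$$K1_A(g_0gx)\ge K1_A(gx)-\tfrac\sigma8\mu(A)\ge K1_U(x)-\tfrac\sigma8\mu(A)\ge\big(c+\tfrac\sigma8\big)\mu(A).$$

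By (18) and (19), $h_T(g_0gx)\ge0$, and so $g_0gU\subseteq A$. Induction shows that $A$ contains every translate of $U$. Hence $A=V$.

Now (19) gives $h_T\ge k\mu(V)/4$ on $V$. As long as the response remains $1_V$, the expected reinforcement on $V$ is $(k-c)\mu(V)\ge k\mu(V)/2$. By (4), started at time $T$, the response cannot change until the noise has norm at least $k\mu(V)/4$. Inequality (5) gives the last assertion. ∎

**Bars on a torus.** Let the retina be the unit torus. The stimuli are horizontal and vertical bars of width $\omega<\frac13$, with the two orientations equally likely and the positions uniform. Take infinitely many A-units, each of which fires when two independently and uniformly chosen retinal points are both lit. The similarity of two bars is then the square of their common area.

For parallel bars at distance $s$ the similarity is $(\omega-s)_+^2$, so $k=2\omega^3/3$. For perpendicular bars it is $\omega^4$. Theorem 2 applies, with sufficiently slow decay, whenever

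$$\omega^4<c<\omega^3/3 .$$

The machine then learns orientation and disregards position. This includes Rosenblatt's proportion $\omega=\frac15$, although the retina and units differ from those of his simulation.

Orientation is not the dominant linear structure here. For $\omega=\frac15$, most pairs of parallel bars are *less* similar than a perpendicular pair. The orientation function is an eigenfunction of $K-c$ with eigenvalue $\frac k2(1-\frac32\omega)=0.35k$. The first Fourier mode of position has eigenvalue at least $\frac k2(1-\pi^2\omega^2/5)>0.46k$. A rule that followed the leading eigenfunction would report position.

The example also shows the role of the factor 2. Suppose that $1<k/c<2$, put $a=k/(2c)$, and take bars thin enough that $\omega\le1-a$. Let $A$ consist of the horizontal bars whose positions lie in a closed arc of length $a$.

The signal $K1_A-c\mu(A)$ vanishes at the ends of the arc, is positive inside it, and is negative on every other bar. It is therefore a state of zero drift that cuts the class in two. No factor smaller than 2 excludes such states in general.

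Finally, the bars meet the hypotheses of Corollary 3. Use rule (1) with $b=0$, and replace $K$ by $\gamma+(1-\gamma)K$. Let $V$ be the horizontal bars, let $U$ be an arc of them of length $\omega$, and take $v_0=\int_U\alpha\,d\mu$. Then

$$K1_U\ge(1-\gamma)\omega^3/6\ \text{ on }U,\qquad K1_V\le(\gamma+\omega^4)/2\ \text{ outside }V .$$

For small $\gamma$, a threshold fits strictly between these two numbers.

## 7. SIGNIFICANCE OF SPONTANEOUS INVARIANCE

Spetner's suspicion was that a self-reinforcing perceptron would be confined to distinctions of position. For an excitatory perceptron with slow decay, in an environment where change of position is a continuous symmetry, Theorem 1 gives the reverse: position is a distinction the machine cannot keep. It removes this dependence without representing, estimating or applying a single transformation.

Three ingredients of the theorem cannot simply be dropped.

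1. **Positive generalization.** Let the stimuli be uniform on the unit circle, with $\alpha(x)=x$, $b=\frac12$, $\theta=0$ and $v_0\ne0$. The values never vanish, and the accepted set is a half-circle forever.

2. **Sampling fluctuation.** On the same circle, with the same $b$ and $\theta$, take $K(x,y)=(2+\langle x,y\rangle)/3$. There is a state of zero drift whose accepted set is a half-circle. A machine reinforced by exact expectations would remain there. The real machine escapes because its stimuli arrive one at a time.

3. **Gradual transformations.** Exchanging the two axes of the torus is a symmetry of the bars. In the last example of Section 6, Lemma 2 shows that the response breaks this symmetry for a time exponential in $1/\delta$.

The results have definite limits. The exponent $1/20$ has not been optimized, and gives no practical estimate of training time. Theorem 1 leaves open the borderline case of a similarity that is nonnegative but not bounded away from zero. Its proof does not cover three or more competing responses, error-correcting losses, or A-units whose connections are themselves trained. Theorem 2 assumes a separation that other clustering methods could also exploit; its content is that Rosenblatt's own rule finds the class.

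Within these limits, the theorems give Rosenblatt's idea of a meaningful classification a provable form. The classes that these machines sustain are, approximately or exactly, unions of orbits of the gradual symmetries of their world.
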